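# How Much Does Enumeration Buy? The Time–Ratio Trade-off of Influence Maximization in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *Amphibious Influence Maximization* (AIM) problem selects $b_c$ of $n_c$ content providers and $b_v$ of $n$ users to start a cascade. Lin and Lui showed that enumerating all sets of $\alpha$ providers gives the approximation ratio $(1-1/e-\epsilon)\cdot\alpha/b_c$. We ask for the best ratio available in that time. For $\alpha\le b_c/2$, we give a randomized algorithm with ratio $(1-\epsilon)\cdot\alpha/b_c$ and running time $n_c^{\alpha}$ times a polynomial in $n$, $\alpha$ and $1/\epsilon$. Thus the factor $1-1/e$ can be removed, although selecting users for known providers is NP-hard to approximate beyond it. Conversely, for fixed $\alpha<b_c$, ratio $(1+\epsilon)\cdot\alpha/b_c$ in time $n_c^{\alpha+1-\epsilon}\,\mathrm{poly}(n)$ would beat exhaustive search by one fixed exponential factor both for Max-$d$-SAT, for every $d$, and for unbounded-width CNF-SAT with polynomially subquadratic clause count. Unless this is possible, the optimal ratio in time $n_c^{\tau}\,\mathrm{poly}(n)$ is exactly $\lfloor\tau\rfloor/b_c$ whenever $1\le\lfloor\tau\rfloor\le b_c/2$. Under the same assumption, this formula fails in the independent cascade model for every larger $\lfloor\tau\rfloor<b_c$.

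## 1 INTRODUCTION

An advertiser who works through blogs or stores has two decisions to make: which outlets will carry the message, and which members of their audiences to target. Chen et al. [11] modeled the joint decision as the AIM problem. They proved that no constant approximation ratio is achievable in polynomial time unless P = NP.

Lin and Lui [22] observed that the provider budget $b_c$ is usually small. Their algorithm AIM-$\alpha$ tries the sets of $\alpha$ providers and selects users greedily for each one. Its guarantee is a product of two losses. The factor $\alpha/b_c$ pays for examining only part of an optimal provider set, and the factor $1-1/e$ pays for selecting users. Raising $\alpha$ by one multiplies the worst-case running time by about $n_c$. *Is this the right exchange rate between time and influence?*

Consider a campaign with two blogs. Suppose first that both reach the same readers, each with a tiny probability. One blog then earns only half of the optimum. However, so few readers become active that their cascades rarely overlap, and selecting readers is easy. Suppose instead that the blogs convince their readers with certainty. Selecting readers is now a hard coverage problem. However, no reader needs both blogs, so the blogs can be searched for separately. In each case only one of the two losses is real. We show that they need not compound in any mixture of these cases either.

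**Contributions.** Our first result is an algorithm SPLIT-$\alpha$ with ratio $(1-\epsilon)\cdot\alpha/b_c$ for $\alpha\le b_c/2$ (Theorem 5.2). It works under the independent cascade (IC) and linear threshold (LT) models. It has the same exponent of $n_c$ as AIM-$\alpha$ and improves the guarantee by the factor $e/(e-1)$. This is a worst-case result, and we make no claim about speed in practice.

Our second result is a matching lower bound (Theorem 6.3). For fixed $\alpha<b_c$, any constant-factor improvement over $\alpha/b_c$ needs time $n_c^{\alpha+1-o(1)}$, even if the social network is a union of paths. This assumes Hypothesis H of Section 2.2, which concerns exhaustive search for Max-SAT and CNF-SAT. Under H, the optimal trade-off up to half of the budget is therefore a staircase: a full factor $n_c$ of time buys exactly $1/b_c$ of ratio, and a smaller power of $n_c$ buys nothing (Corollary 6.4). Under the Satisfiability Hypothesis, we obtain a coarser bound for growing $\alpha$, with exponent $\alpha^{1-\epsilon}$ (Theorem 6.5).

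Our third result shows that one half is the true boundary. Under H and the IC model, the ratio $\alpha/b_c$ is out of reach in this time whenever $b_c/2<\alpha<b_c$ (Theorem 7.1). We do not determine the optimal ratio in that range.

**Paper organization.** Section 2 collects tools and assumptions, and Section 3 defines the problem. Section 4 develops a relaxation, which Section 5 turns into SPLIT-$\alpha$. Sections 6 and 7 prove the lower bounds. Section 8 discusses related work, and Section 9 concludes. Three calculations are deferred to the appendix.

## 2 BACKGROUND

### 2.1 Influence maximization

Let $G=(V,E)$ be a social network with $n$ users. Let $\sigma(S)$ be the expected number of users influenced by seeds $S$, including the seeds themselves. Under the IC and LT models [20], one can sample in polynomial time a *reverse reachable set* (RR-set) $R\subseteq V$ such that $\sigma(S)=n\cdot\Pr[R\cap S\ne\emptyset]$ for all $S$ [6, 22]. Our algorithm applies to every model with this property.

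The multilinear extension of a set function, evaluated at $y\in[0,1]^V$, is its expected value on a set containing each $v$ independently with probability $y_v$.

**Theorem 2.1 (Pipage rounding [3, 8]).** *Let $g$ be monotone and submodular, with a multilinear extension $\bar g$ computable in polynomial time. Given an integer $b$ and $y\in[0,1]^V$ with $\sum_v y_v\le b$, one can find in polynomial time a set $Y$ with $|Y|\le b$ and $g(Y)\ge\bar g(y)$.*

### 2.2 Hardness assumptions

Throughout, $\nu$ is the number of variables of a formula. Formulas have $\mathrm{poly}(\nu)$ clauses, and algorithms may be randomized with bounded error. The Exponential Time Hypothesis and its fixed-width strong form were recently refuted [13, 24], so we use neither.

**Satisfiability Hypothesis (SH) [27].** For no $\epsilon>0$ can 3-SAT be solved in time $O(2^{\nu^{1-\epsilon}})$. This formulation is equivalent to the original one, also for randomized algorithms [23].

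**Hypothesis H.** There is no $\delta>0$ for which all of the following problems can be solved in time $O(2^{(1-\delta)\nu})$:

- (a) Max-$d$-SAT, for every fixed $d$;
- (b) CNF-SAT with at most $\nu^{2-\gamma}$ clauses of arbitrary width, for every fixed $\gamma\in(0,1]$.

Hardness of either family suffices for H. We know of no such algorithm for either, and the results of [13, 24] do not supply one. Family (b) restricts the number of clauses in the hypothesis of Cygan et al. [14]. We do not obtain our bound from their unrestricted hypothesis.

Section 7 also uses the following form of Feige's hardness result [16].

**Theorem 2.2 (Feige, Lovász and Tetali [17]).** *Fix $\zeta>0$. Given subsets of a universe $U$ and an integer $\kappa\ge1/\zeta$, it is NP-hard to distinguish the following cases.*

- *Some $\kappa$ of the sets cover $U$.*
- *For every $j$, any $j$ sets cover at most a fraction $1-(1-1/\kappa)^j+\zeta$ of $U$.*

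The second case is stated in [17] for $j\le c_0\kappa$, where $c_0$ is an arbitrary constant. Taking $c_0\ge\ln(1/\zeta)$ makes it trivial for larger $j$.

## 3 PROBLEM DEFINITION

**Propagation model.** Besides $G$, we have a set $C$ of $n_c$ content providers and probabilities $M_{cv}$ for $c\in C$ and $v\in V$. Given seeds $X\subseteq C$ and $Y\subseteq V$, each $v\in Y$ is activated independently with probability
$$p_v(X)=1-\prod_{c\in X}(1-M_{cv}).$$
The activated users then start a cascade in $G$. The expected spread $\sigma(X,Y)$ is monotone and submodular in each argument separately [11].

**Definition 3.1 (AIM [11]).** Given budgets $b_c\le n_c$ and $b_v\le n$, maximize $\sigma(X,Y)$ subject to $|X|=b_c$ and $|Y|=b_v$.

By monotonicity, smaller sets can be padded. Let $OPT_j$ be the optimum with $j$ providers and $b_v$ users, and let $OPT=OPT_{b_c}$. Submodularity in $X$ gives
$$OPT_j\ge (j/b_c)\cdot OPT\qquad(j\le b_c).\tag{1}$$

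**Existing solution and its limitation.** AIM-$\alpha$ approximates $OPT_\alpha$ within $1-1/e-\epsilon$ and then applies (1). Neither step can be improved in isolation. We instead approximate $OPT_{2\alpha}$ within $1/2$, while still enumerating only sets of size $\alpha$. We call such a set a *block*.

## 4 A BASIC RELAXATION

In Sections 4 and 5, $1/\epsilon$ is an integer and $\epsilon\le1/10$. Running times count arithmetic operations, including exponentials.

### 4.1 Influence estimation

Given a collection $\mathcal R$ of RR-sets, a set $X\subseteq C$ and a vector $y\in[0,1]^V$, define
$$F(X,y)=\sum_{R\in\mathcal R}\Big(1-\prod_{v\in R}\big(1-y_vp_v(X)\big)\Big).$$
For fixed $X$, this is the multilinear extension of the monotone submodular function $Y\mapsto F(X,\mathbf 1_Y)$.

**Lemma 4.1 (Estimation).** *Sample $\lceil3n\epsilon^{-2}(b_v\ln(n+1)+\ln(4/\delta))\rceil$ independent RR-sets. With probability at least $1-\delta/2$, the quantity $\frac n{|\mathcal R|}F(X,\mathbf 1_Y)$ lies within a factor $1\pm\epsilon$ of $\sigma(X,Y)$ for all $X$ and all $|Y|\le b_v$.*

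The proof is in the appendix.

### 4.2 Sharing users between two blocks

For $R\in\mathcal R$ and $u\in[0,2]^{\mathcal R}$, put
$$z_R(X,y)=1-\exp\Big(-\sum_{v\in R}y_vp_v(X)\Big),\qquad \Phi(u)=\sum_{R\in\mathcal R}\Big(u_R-\frac{u_R^2}4\Big).$$
Each $z_R$ is concave in $y$. The function $\Phi$ is concave and nondecreasing. Our relaxation gives each of two blocks its own fractional set of users, and values the pair at $\Phi\big(z(X,y)+z(X',y')\big)$.

The first lemma lets us convert such a pair into a single solution.

**Lemma 4.2 (Merging).** *Let $X\cap X'=\emptyset$, and let $y''=\min(1,y+y')$ coordinatewise. Then*
$$F(X\cup X',y'')\ge\sum_R\Big(1-\big(1-z_R(X,y)\big)\big(1-z_R(X',y')\big)\Big).$$

*Proof.* Fix $v$. Write $p=p_v(X)$, $p'=p_v(X')$ and $p''=p_v(X\cup X')$. Disjointness gives $1-p''=(1-p)(1-p')$. We claim that
$$1-y''_vp''\le(1-y_vp)(1-y'_vp').$$
If $y''_v=1$, this is immediate. Otherwise $y''_v=y_v+y'_v$, and the left side is at most $1-y_vp-y'_vp'$, which suffices. The right side is at most $e^{-y_vp-y'_vp'}$. Now multiply over $v\in R$ and sum over $R$. □

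The second lemma is the reason the two losses do not compound. It divides each user between the blocks in proportion to their influence on that user.

**Lemma 4.3 (Splitting).** *Let $X\cap X'=\emptyset$ and $Y\subseteq V$. For $v\in Y$ with $p_v(X)+p_v(X')>0$, set*
$$y_v=\frac{p_v(X)}{p_v(X)+p_v(X')},\qquad y'_v=1-y_v.$$
*Set all other coordinates to zero. Then*
$$\Phi\big(z(X,y)+z(X',y')\big)\ge\tfrac12F(X\cup X',\mathbf 1_Y).$$

*Proof.* We compare the two sides for each $R$. Let $\mu=\sum_{v\in R\cap Y}p_v(X)$ and $\mu'=\sum_{v\in R\cap Y}p_v(X')$. If both vanish, there is nothing to prove. Otherwise, Cauchy–Schwarz gives
$$a:=\sum_{v\in R}y_vp_v(X)\ge\frac{\mu^2}{\mu+\mu'},\qquad a':=\sum_{v\in R}y'_vp_v(X')\ge\frac{\mu'^2}{\mu+\mu'}.$$
Writing $x_+=\max(x,0)$, we also have
$$\pi:=\prod_{v\in R\cap Y}\big(1-p_v(X)\big)\big(1-p_v(X')\big)\ge(1-\mu)_+(1-\mu')_+.$$
The appendix proves that, for all $\mu,\mu'\ge0$ not both zero,
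$$\Big(e^{-\mu^2/(\mu+\mu')}+e^{-\mu'^2/(\mu+\mu')}\Big)^2\le2+2(1-\mu)_+(1-\mu')_+.\tag{2}$$
Hence the term of $R$ in $\Phi$ is $1-\frac14(e^{-a}+e^{-a'})^2\ge\frac12(1-\pi)$. The term of $R$ in $F$ is $1-\pi$. □

### 4.3 Subroutine for finding a block

The subroutine $\texttt{FindBlock}(C',s,w)$ receives a set $C'\subseteq C$, a budget $s\in\{0\}\cup[\epsilon,b_v]$ and weights $w\in[0,1]^{\mathcal R}$. For each block $X\subseteq C'$, it approximately solves the concave program
$$\max\Big\{\sum_Rw_Rz_R(X,y):\ y\in[0,1]^V,\ \sum_vy_v\le s\Big\}.\tag{3}$$
It returns the best pair $(X,y)$ found.

**Lemma 4.4 (FindBlock).** *In time $n_c^\alpha\,\mathrm{poly}(n,\alpha,|\mathcal R|,1/\epsilon)$, the subroutine finds a pair whose value is at least $1-\epsilon$ times the maximum of (3) over all blocks in $C'$.*

The proof is in the appendix.

## 5 APPROXIMATION ALGORITHM

### 5.1 Algorithm design of SPLIT-$\alpha$

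The relaxation couples two blocks, but its linearization separates into one problem for each block. We therefore maximize it by the Frank–Wolfe method [18]. A random coloring, as in [4], keeps the blocks disjoint.

**Algorithm 1: SPLIT-$\alpha$**

1. Sample $\mathcal R$ as in Lemma 4.1, and set $T=1/\epsilon^2$.
2. Repeat Steps 3–6 independently $\lceil(2\alpha+1)\ln(2/\delta)\rceil$ times.
3. Put each provider into $C_1$ or $C_2$ by a fair coin. Skip this repetition if either set has fewer than $\alpha$ members.
4. For each $s\in\{0,\epsilon b_v,2\epsilon b_v,\dots,b_v\}$, set $u^0=0$ and run Steps 5–6.
5. For $t=1,\dots,T$:
   - $w_R\leftarrow1-u^{t-1}_R/2$ for every $R$;
   - $(X_t,y_t)\leftarrow\texttt{FindBlock}(C_1,s,w)$;
   - $(X'_t,y'_t)\leftarrow\texttt{FindBlock}(C_2,b_v-s,w)$;
   - $u^t\leftarrow(1-\frac1t)u^{t-1}+\frac1t\big(z(X_t,y_t)+z(X'_t,y'_t)\big)$.
6. Record the candidates $\big(X_i\cup X'_j,\ \min(1,y_i+y'_j)\big)$ for all $i,j\le T$.
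7. Take the recorded candidate with the largest $F$. Round its users by Theorem 2.1, pad both sets and return them. If nothing was recorded, return any solution.

### 5.2 Performance analysis

Fix $C_1$, $C_2$ and $s$. Let $\mathcal K$ be the convex hull of the vectors $z(X,y)+z(X',y')$, where $(X,y)$ and $(X',y')$ are feasible for the two calls in Step 5. Let $\Phi^*=\Phi(u^*)$ be the maximum of $\Phi$ on $\mathcal K$.

**Lemma 5.1 (Candidates).** *Some candidate recorded in Step 6 has $F\ge(1-6\epsilon)\Phi^*$.*

*Proof.* Since $x\le2(x-x^2/4)$ on $[0,2]$, every $u\in\mathcal K$ has $\|u\|_1\le2\Phi^*$. Consequently, any $u,u'\in\mathcal K$ satisfy $\|u-u'\|_2^2\le2\|u-u'\|_1\le8\Phi^*$.

In iteration $t$, put $u=u^{t-1}$ and $u'=z(X_t,y_t)+z(X'_t,y'_t)$. Both lie in $\mathcal K$, and $w=\nabla\Phi(u)$. By Lemma 4.4,
$$\langle w,u'\rangle\ge(1-\epsilon)\langle w,u^*\rangle\ge\langle w,u^*\rangle-2\epsilon\Phi^*.$$
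Concavity gives $\langle w,u^*-u\rangle\ge\Phi^*-\Phi(u)$. Also,
$$\Phi(u^t)=\Phi(u)+\frac1t\langle w,u'-u\rangle-\frac1{4t^2}\|u'-u\|_2^2.$$
Thus the gaps $\Delta_t=\Phi^*-\Phi(u^t)$ satisfy
$$t\Delta_t\le(t-1)\Delta_{t-1}+2\epsilon\Phi^*+2\Phi^*/t.$$
Summing, and using $\sum_{t\le T}1/t\le2\sqrt T$, gives $\Delta_T\le6\epsilon\Phi^*$.

Let $\bar z$ and $\bar z'$ be the averages of $z(X_t,y_t)$ and $z(X'_t,y'_t)$ over $t$, so that $u^T=\bar z+\bar z'$. By Lemma 4.2 and the AM–GM inequality, the average of $F$ over the $T^2$ candidates is at least
$$\sum_R\big(1-(1-\bar z_R)(1-\bar z'_R)\big)\ge\sum_R\big(1-(1-u^T_R/2)^2\big)=\Phi(u^T).\qquad□$$

**Theorem 5.2 (SPLIT-$\alpha$).** *Let $1\le\alpha\le b_c/2$, and suppose RR-sets can be sampled in polynomial time. With probability at least $1-\delta$, SPLIT-$\alpha$ returns a solution with*
$$\sigma(X,Y)\ge(1-9\epsilon)\cdot\frac{\alpha}{b_c}\cdot OPT.$$
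*It runs in time $n_c^\alpha\,\mathrm{poly}(n,\alpha,1/\epsilon,\log(1/\delta))$.*

*Proof.* The running time follows from Lemma 4.4. Every candidate has $2\alpha\le b_c$ providers and user mass at most $b_v$, so the output is feasible.

Let $(X^*,Y^*)$ attain $OPT_{2\alpha}$. A repetition divides $X^*$ evenly with probability $\binom{2\alpha}\alpha4^{-\alpha}\ge1/(2\alpha+1)$. Hence, with probability at least $1-\delta$, some repetition does so and the conclusion of Lemma 4.1 holds.

In that repetition, apply Lemma 4.3 to $X^*\cap C_1$, $X^*\cap C_2$ and $Y^*$. We obtain $y,y'$ with masses $s^*$ and at most $b_v-s^*$. Some value $s$ in Step 4 satisfies
$$(1-\epsilon)s^*\le s\le(1-\epsilon)s^*+\epsilon b_v.$$
For this $s$, the vectors $(1-\epsilon)y$ and $(1-\epsilon)y'$ are feasible. The relaxation is concave in $(y,y')$ and vanishes at zero, so
$$\Phi^*\ge\tfrac12(1-\epsilon)F(X^*,\mathbf 1_{Y^*}).$$
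Lemma 5.1, Theorem 2.1 and Lemma 4.1 now give
$$\sigma(X,Y)\ge\frac{(1-6\epsilon)(1-\epsilon)^2}{1+\epsilon}\cdot\frac{OPT_{2\alpha}}2.$$
The first factor is at least $1-9\epsilon$, and (1) completes the proof. □

## 6 LOWER BOUND

Write $k=b_c$ and $h=\alpha+1\le k$. We encode an assignment into $k$ *shares*, each about $1/h$ of its length, so that any $h$ shares determine it. Providers will be possible shares, and users will be short tests. The $k$ shares of a solution will have many common users. If there is no solution, even $h$ providers will rarely have one.

### 6.1 Encoding formulas as polynomials

Fix an integer $\beta\ge1$. Let $B=2^\beta$ and $L=\lceil\nu/(\beta h)\rceil$. We store an assignment as an $h\times L$ matrix $x$ of digits in $\{0,\dots,B-1\}$. For a list $S$ of columns, $x[S]$ denotes the corresponding submatrix.

A *layered polynomial* is an integer polynomial written as
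$$f(x)=\sum_{a\in[A]^\lambda}f_a\big(x[S_{a_1}],\dots,x[S_{a_\lambda}]\big).\tag{4}$$
Here $S_1,\dots,S_A$ are lists of $r$ columns each, with repetitions allowed, that together contain every column. The $f_a$ are integer polynomials of degree at most $D$. We let $W$ bound the sum of the absolute coefficients of $f$. Call $f$ *positive* if it vanishes at a digit matrix, and *negative* if it has no real zero.

**Lemma 6.1 (Encoding).** *Fix $\beta$, $d$ and $\gamma\in(0,1]$, and let $h\le\nu$. Each question below can be encoded by a layered polynomial that is positive if the answer is yes and negative otherwise.*

*(a) Does some assignment satisfy exactly a given number of clauses of a $d$-CNF? Here $\lambda=2d$, $A=\lceil\nu^{1/(2d+1)}\rceil$, $r=\lceil L/A\rceil$, $D=O(1)$ and $W=\mathrm{poly}(\nu)$.*

*(b) Is a CNF with at most $\nu^{2-\gamma}$ clauses of width at most $\lceil\log^2\nu\rceil$ satisfiable? Here $\lambda=1$, $A=\lceil\nu^{1-\gamma/2}\rceil$, $r=O(\nu^{1-\gamma/2}\log^2\nu)$, and $D$ and $\log W$ are $O(\log^2\nu)$.*

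*The construction takes time $2^{O(\log^2\nu)}$.*

*Proof.* By interpolation, each bit of a digit is a rational polynomial of degree less than $B$ in that digit. So the indicator that a clause is violated is a product of such polynomials, one for each literal. For each entry $x_{j\ell}$, form the *range term* $\prod_{c=0}^{B-1}(x_{j\ell}-c)^2$.

For (a), add to the range terms the square of the difference between the number of satisfied clauses and the target. For (b), add to them the squares of all violation indicators. Then clear denominators. In both cases $f$ is a sum of squares, and its real zeros are exactly the digit matrices that encode solutions.

In (a), each monomial involves at most $2d$ columns. Hence any partition of the columns into $A$ nearly equal lists gives (4). In (b), there are $O(\nu^{2-\gamma})$ squares, each involving $O(\log^2\nu)$ columns. Divide them evenly into $A$ classes, and let $S_a$ list the columns used by class $a$. Pad the lists to a common length. The remaining bounds follow by expanding the products. □

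### 6.2 Design of the two layers

Fix a layered polynomial $f$ and a number $\eta\in(0,1)$.

**Providers.** Choose a prime $p_0\in(k,2k]$. For $i\in[k]$, let $g_i$ be the integer row vector $(1,i,\dots,i^{h-1})$, with entries reduced into $\{0,\dots,p_0-1\}$. Any $h$ of these vectors form a Vandermonde matrix modulo $p_0$, so their integer determinant is nonzero. Put $\Gamma=2hkB$ and
$$C=[k]\times\{0,\dots,\Gamma-1\}^L.$$
For a digit matrix $x$, its shares are the providers $(i,g_ix)$, computed over the integers.

**Hints.** Put $H=(h\Gamma)^h$ and $\Lambda=(\lambda+D)A$. Let $P$ be the least prime exceeding both $WH^D$ and $k^h\Lambda/\eta$. From now on, we work over $\mathbb F_P$ unless stated otherwise.

Let $\ell_1,\dots,\ell_A$ be the Lagrange basis polynomials for the points $1,\dots,A$. For a row vector or matrix $x$ with $L$ columns, define the linear sketch
$$\tilde x(t)=\sum_{a\in[A]}\ell_a(t)\,x[S_a].$$
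For $t\in\mathbb F_P^\lambda$ and a tuple $z=(z_1,\dots,z_\lambda)$ of $h\times r$ matrices, put
$$\Psi(t,z)=\sum_{a\in[A]^\lambda}f_a(z)\prod_{s=1}^\lambda\ell_{a_s}(t_s),\qquad Q_x(t)=\Psi\big(t,\tilde x(t_1),\dots,\tilde x(t_\lambda)\big).$$
The polynomial $Q_x$ has degree at most $\Lambda$. By (4),
$$\sum_{t\in[A]^\lambda}Q_x(t)=f(x).\tag{5}$$
A *hint* is any polynomial $Q$ in $\lambda$ variables, of degree at most $\Lambda$, whose sum over $[A]^\lambda$ is zero. We build one bipartite graph for each hint.

**Users.** The *test users* are the pairs $(t,z)$ with $\Psi(t,z)=Q(t)$. Those with the same $t$ form a *group*. There are $P^\lambda$ groups, each of size at most $Z=P^{\lambda hr}$. Provider $(i,w)$ is adjacent to $(t,z)$ exactly when
$$\tilde w(t_s)=g_iz_s\qquad\text{for all }s\in[\lambda].$$

**Lemma 6.2 (Gap).** *If $f$ is positive, then for some hint there are $k$ providers with a common neighbor in every group.*

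*If $f$ is negative, then for every hint and every set $X$ of $k$ providers, at most an $\eta$ fraction of the groups contain a user with $h$ or more neighbors in $X$.*

*Proof.* Suppose $f$ vanishes at the digit matrix $x$. By (5), $Q_x$ is a hint. For this hint, group $t$ contains the user $(t,\tilde x(t_1),\dots,\tilde x(t_\lambda))$. By linearity, this user is adjacent to all $k$ shares of $x$.

Now let $f$ be negative, and fix a hint $Q$. We show that any $h$ providers have a common neighbor in at most a $\Lambda/P$ fraction of the groups. A union bound over at most $k^h$ subsets of $X$ then finishes the proof.

*Two of the providers have the same index.* Let them be $(i,w)$ and $(i,w')$. Since $\Gamma<P$ and the lists cover all columns, $\tilde w-\tilde w'$ is a nonzero vector of polynomials of degree less than $A$. A common neighbor in group $t$ forces it to vanish at $t_1$. This happens for at most an $A/P$ fraction of the groups.

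*The indices are distinct.* Let the providers be $(i,w_i)$ for $i\in I$. There is a unique rational matrix $x$ with $g_ix=w_i$ for all $i\in I$. By Cramer's rule, $x=x'/\Delta$, where $\Delta=\det(g_i)_{i\in I}\ne0$ and the entries of $x'$ are integers. All these integers have absolute value at most $h!\,\Gamma^h\le H<P$.

Because $f$ has no real zero, $\Delta^Df(x)$ is a nonzero integer. Its absolute value is at most $WH^D<P$. Hence $x$ reduces modulo $P$, and $f(x)\ne0$ in $\mathbb F_P$. By (5), $Q_x\ne Q$.

The matrix $(g_i)_{i\in I}$ is invertible modulo $P$. So a common neighbor $(t,z)$ must have $z_s=\tilde x(t_s)$ for all $s$, which implies $Q_x(t)=Q(t)$. By the Schwartz–Zippel lemma, this holds for at most a $\Lambda/P$ fraction of the groups. □

**Size.** Let $\xi=\big((\Lambda+1)^\lambda+\lambda hr+\lambda\big)\log_2P$. There are at most $2^\xi$ hints, and each graph has at most $2^\xi$ test users. For the polynomials of Lemma 6.1, all the graphs can be built in time $n_c2^{O(\xi)}$.

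In case (a), suppose $k$ and $1/\eta$ are at most $\mathrm{poly}(\nu)$ and $h\le\nu^{2/3}$. Then $\log P=O(h\log\nu)$, and
$$\xi=O\big(h\,\nu^{2d/(2d+1)}\log\nu\big).\tag{6}$$
In case (b), with $h$, $k$ and $\eta$ fixed, $\log P=O(\log^2\nu)$ and $\xi=O(\nu^{1-\gamma/2}\log^4\nu)$. In both cases,
$$\log_2n_c\le\log_2k+\Big(\frac\nu{\beta h}+1\Big)\big(\beta+\log_2(2hk)\big).\tag{7}$$

### 6.3 Analysis

**Theorem 6.3 (Lower bound).** *Fix integers $1\le\alpha<b_c$ and $\epsilon\in(0,1)$. Under Hypothesis H, no algorithm achieves ratio $(1+\epsilon)\cdot\alpha/b_c$ on instances with provider budget $b_c$ in time $n_c^{\alpha+1-\epsilon}\,\mathrm{poly}(n)$. This holds under both IC and LT, even if $G$ is a disjoint union of directed paths with all edge probabilities one.*

*Proof.* We may assume that $\epsilon$ is rational. Put $\zeta=\epsilon/8$, $p=\zeta/k$ and $\eta=\zeta p$. We turn each graph of Lemma 6.2 into an AIM instance.

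Set $M_{cv}=p$ on its edges and $M_{cv}=0$ elsewhere. Link the users of each group into a directed path, and extend the path by $K=\lceil Z/\eta\rceil$ new users. Under either model, an active user influences the rest of its path. Set $b_v=P^\lambda$.

If $f$ is positive, take the good hint and seed one common neighbor in each group. This gives
$$OPT\ge b_vK\big(1-(1-p)^k\big)\ge(1-\zeta)\,k\cdot pb_vK.$$

Suppose $f$ is negative, and consider any hint and any solution. Each path has at most $(1+\zeta)K$ users. There are at most $\eta b_v$ exceptional groups. Every seed outside them is activated with probability at most $\alpha p$. Therefore
$$OPT\le(1+\zeta)K(\eta b_v+\alpha pb_v)\le(1+\zeta)^2\,\alpha\cdot pb_vK.$$

We have $(1+\zeta)^2/(1-\zeta)<1+\epsilon$, and the spread on paths can be evaluated exactly in polynomial time. So an algorithm with the stated ratio, run once for each hint, decides whether $f$ is positive.

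Choose $\beta$ with $\log_2(2hk)/\beta\le\epsilon/(2h)$. By (7),
$$n_c^{h-\epsilon}=O\big(2^{(1-\epsilon/(2h))\nu}\big).$$
The number of hints and the number of users are both $2^{o(\nu)}$. Hence each question in Lemma 6.1 is decided in time $2^{(1-\epsilon/(2h))\nu+o(\nu)}$.

For Max-$d$-SAT, we try every target number of clauses. For CNF-SAT, we first apply Schuler's width reduction [26] with $\omega=\lceil\log^2\nu\rceil$. Given a clause with more than $\omega$ literals, choose $\omega$ of them and branch: either shorten the clause to these literals, or set them all to false. A root-to-leaf path takes the first branch at most $\nu^2$ times and the second at most $\nu/\omega$ times. So there are $2^{O(\nu/\log\nu)}$ leaves, each a question of type (b).

Both families in H are thus solved in time $O(2^{(1-\delta)\nu})$ with $\delta=\epsilon/(3h)$. This $\delta$ does not depend on $d$ or $\gamma$, contradicting H. □

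Theorems 5.2 and 6.3, with $\alpha=\lfloor\tau\rfloor$, give the trade-off.

**Corollary 6.4 (Staircase).** *Assume H. Fix $b_c$ and a real number $\tau$ with $1\le\lfloor\tau\rfloor\le b_c/2$. Under IC or LT, the supremum of the ratios achievable in time $n_c^\tau\,\mathrm{poly}(n)$ is $\lfloor\tau\rfloor/b_c$.*

The same construction gives a bound under SH when $\alpha$ is part of the input.

**Theorem 6.5 (Growing $\alpha$).** *Fix $\epsilon\in(0,1)$ and an integer $c\ge2$. Under SH, no algorithm, given $\alpha\ge2$ and an IC or LT instance with $b_c=\alpha^c$, achieves ratio $(1+\epsilon)\cdot\alpha/b_c$ in time $(n_cn)^{O(\alpha^{1-\epsilon})}$.*

*Proof.* Encode 3-SAT by Lemma 6.1(a) with $d=3$ and $\beta=1$. Build the instances of Theorem 6.3 with $\alpha=\lceil\nu^{1/15}\rceil$. By (6) and (7), both $\xi$ and $\log(n_cn)$ are $O(\nu^{14/15}\log\nu)$. Running the algorithm for all hints decides 3-SAT in time $2^{O(\nu^{1-\epsilon/15}\log\nu)}$, contradicting SH. □

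## 7 BEYOND HALF OF THE BUDGET

Once $\alpha>b_c/2$, the hardness of selecting users does add to the hardness of selecting providers. For $\theta\in(0,1)$, define
$$\rho(\theta)=\inf_{0<q\le1}\frac{1-e^{-q}}{1-(1-q)^{1/\theta}}.$$
As $q\to0$, the quotient equals $\theta\big(1+(1/\theta-2)q/2+O(q^2)\big)$. Hence $\rho(\theta)<\theta$ for every $\theta>1/2$. For example, $q=0.7$ gives $\rho(2/3)<0.603$.

**Theorem 7.1 (Beyond one half).** *Fix integers $1\le\alpha<b_c$ and $\epsilon\in(0,1)$. Under H and the IC model, no algorithm achieves ratio $(1+\epsilon)\cdot\rho(\alpha/b_c)$ on instances with provider budget $b_c$ in time $n_c^{\alpha+1-\epsilon}\,\mathrm{poly}(n)$.*

*Proof.* Choose a rational $p\in(0,1)$ such that $q=1-(1-p)^\alpha$ satisfies
$$\frac{1-e^{-q}}{1-(1-p)^k}<(1+\epsilon/2)\,\rho(\alpha/k).$$
Let $\eta=\zeta$ be a sufficiently small constant. Each question in Lemma 6.1 is in NP. So Theorem 2.2 converts it into a coverage instance of size $\mathrm{poly}(\nu)$, with universe $U$ and budget $\kappa$. We combine this instance with each graph that Lemma 6.2 gives for the same question.

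Replace every test user $v$ by users $(v,S)$, one for each set $S$ of the coverage instance. Each inherits the provider edges of $v$, with probability $p$. For each group and each element of $U$, create $K=\lceil\kappa/\zeta\rceil$ *followers*. A user $(v,S)$ influences with probability one all followers that belong to its group and to an element of $S$. Put $b_v=\kappa P^\lambda$. Let $N=P^\lambda K|U|$ be the number of followers, so that $b_v\le\zeta N$.

For a yes-instance, take the good hint. In each group, seed the copies of a common neighbor that correspond to a cover. Then $OPT/N\ge1-(1-p)^k$.

For a no-instance, consider any hint and any solution. The seeds themselves and the followers of exceptional groups contribute at most $2\zeta N$. Suppose another group $t$ has $j_t$ seeds. Each is activated independently with probability at most $q$, so the number $J$ of active seeds satisfies
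$$\mathbb E\,(1-1/\kappa)^J\ge(1-q/\kappa)^{j_t}.$$
By Theorem 2.2, the expected fraction of this group's followers that are influenced is at most $1-(1-q/\kappa)^{j_t}+\zeta$. This bound is increasing and concave in $j_t$, and the $j_t$ average at most $\kappa$. Hence
$$OPT/N\le1-(1-q/\kappa)^\kappa+3\zeta\le1-e^{-q}+4\zeta,$$
where we used $(1-q/\kappa)^\kappa\ge e^{-q}-1/\kappa$.

For small $\zeta$, the assumed algorithm separates the two cases. The spread can again be evaluated exactly, and still $n=2^{o(\nu)}$. The running-time calculation of Theorem 6.3 applies unchanged. □

## 8 RELATED WORK

The closest works are [11] and [22]. Chen et al. [11] give a $(1-1/e-\epsilon)^3$-approximation when $M$ has constant rank. Their NP-hardness proof uses a growing provider budget, so it says nothing about the exponent for fixed $b_c$. Our use of small activation probabilities and of followers comes from that proof. The enumeration parameter $\alpha$ is due to Lin and Lui [22]. Exponential relaxations such as $z_R$ appear in [5, 11, 15]. Our additions on the algorithmic side are the two-block relaxation and Lemma 4.3.

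The lower bound follows the distributed PCP approach of Abboud, Rubinstein and Williams [2] and its multiparty version by Karthik, Laekhanukit and Manurangsi [19]. The hint is a variant of the protocol of Aaronson and Wigderson [1] and of annotated stream verification [9]. The shares are an integer version of Rabin's information dispersal [25].

Several earlier results have related gaps. Bukh, Karthik and Narayanan [7] obtained the tight exponent for approximating the largest intersection of $k$ sets, under the now refuted strong exponential time hypothesis. Their no-case concerns $k$ sets, whereas ours must exclude every $\alpha+1$ sets. Chalermsook et al. [10] separated large cliques from the absence of $K_{r,r}$, with exponent $\Omega(\sqrt r)$, under Gap-ETH, which has also fallen. Recent inapproximability proofs for parameterized clique [12, 21] likewise distribute linear combinations among many sites, and [21] also decodes over the rationals. These works do not give the exact exponent as a function of the ratio, which Corollary 6.4 requires.

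## 9 CONCLUSION

For $\alpha\le b_c/2$, enumerating blocks of $\alpha$ providers suffices for ratio $(1-\epsilon)\cdot\alpha/b_c$ in the AIM problem. Under Hypothesis H, neither this ratio nor the exponent $\alpha$ can be improved, and under the IC model the range of $\alpha$ cannot be extended. Two questions remain open. One is the optimal ratio for $b_c/2<\alpha<b_c$. The other is whether the exact exponent follows from the hardness of CNF-SAT with an unrestricted number of clauses.

## APPENDIX

*Proof of Lemma 4.1.* A nonempty set $S$ meets a random RR-set with probability $\sigma(S)/n\ge1/n$. By the Chernoff bound, its estimated spread has relative error above $\epsilon$ with probability at most $2\exp(-\epsilon^2|\mathcal R|/(3n))$. Take a union bound over the at most $(n+1)^{b_v}$ sets of size at most $b_v$. Finally, $\sigma(X,Y)$ and $\frac n{|\mathcal R|}F(X,\mathbf 1_Y)$ are the expectations of the true and the estimated spread of the same random activated subset of $Y$. □

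*Proof of Inequality (2).* If $\max(\mu,\mu')>1$, divide both numbers by this maximum. The left side increases and the right side remains $2$. So we may assume $\mu,\mu'\in[0,1]$.

Put $m=(\mu+\mu')/2>0$ and $r=|\mu-\mu'|/2\le\min(m,1-m)$. The left side of (2) equals $4e^{-m-r^2/m}\cosh^2r$, and $\cosh^2r\le e^{r^2}$. Since $(1-\mu)(1-\mu')=(1-m)^2-r^2$, it suffices to show that
$$2\exp\Big(-m-\frac{1-m}{m}\,r^2\Big)+r^2\le1+(1-m)^2.$$
The left side is convex in $r^2$, so only the endpoints need checking.

- If $r=0$, the claim is $e^{-m}\le1-m+m^2/2$, which holds for $m\ge0$.
- If $r=m\le1/2$, the claim is $e^{-2m+m^2}\le1-m$. It follows from $\ln(1-m)\ge-m-m^2\ge-2m+m^2$ on $[0,1/2]$.
- If $r=1-m\le1/2$, the claim is $m+(1-m)^3/m\ge\ln2$. The tangent at $m=0.6$ to the convex function $(1-m)^3$ gives $(1-m)^3\ge0.352-0.48m$. Therefore
$$m+\frac{(1-m)^3}m\ge m+\frac{0.352}m-0.48\ge2\sqrt{0.352}-0.48>0.7>\ln2.\qquad□$$

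*Proof of Lemma 4.4.* Fix a block $X$, and let $\psi=\max_vp_v(X)\sum_{R\ni v}w_R$. If $s=0$ or $\psi=0$, program (3) is trivial. Otherwise, putting mass $\epsilon$ on a maximizing user shows that its optimum is at least $\epsilon\psi/2$.

All second partial derivatives of the objective have absolute value at most $\psi$ on $[0,1]^V$. Its curvature constant on the feasible region is therefore at most $n^2\psi$. The Frank–Wolfe method has additive error $O(n^2\psi/j)$ after $j$ steps [18], so $O(n^2/\epsilon^2)$ steps give relative error $\epsilon$. Each step computes a gradient and maximizes a linear function by sorting. There are at most $n_c^\alpha$ blocks. □
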